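# Summability of the Expected Interferometric Graph Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sum of the norms of the coefficients of the Expected Interferometric Graph Transform (E-IGT), a series which controls the bias term in the concentration bound for community labeling. For a cascade of orthogonal layers of width $k$, we show that the sum up to order $N$ is comparable to the expected largest norm among $N$ independent features, with constants depending only on $k$. In particular, the E-IGT is summable exactly when the features are bounded. This gives, at bounded width, the converse of a theorem of Mallat and Waldspurger. The best constant in the upper bound is $2^k$ up to a polynomial factor, even when every layer is arbitrarily close to optimal for the IGT training objective. For random isometries, the comparison holds with absolute constants.

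## 1 Introduction

The Interferometric Graph Transform (IGT) of Grinsztajn, Leconte, Preux and Oyallon [1] represents a node by repeatedly subtracting a graph average, applying an isometry and taking an absolute value. Replacing the graph average by an expectation gives the E-IGT, a sequence of vectors $(\mu_m)_{m\ge0}$ attached to the feature distribution of a community. Under a Stochastic Block Model, the bound of [1, Prop. 5] on the distance between the two representations contains the bias term

$$\tau\sqrt n\,\sum_{m\le N}\|\mu_m^2-\mu_m^1\|. \tag{1}$$

Here $n$ is the number of nodes, $\tau$ is the ratio of inter- to intra-community edge probabilities, and the superscripts index the communities.

The series in (1) is left unestimated in [1]. The stability of the E-IGT controls only a sum of squares, so it gives a bound of order $\sqrt N$. We ask how fast this series really grows, and how much the choice of isometries matters.

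Our main contribution is an answer for every distribution and every order. At a fixed width $k$, the sum $\sum_{m\le N}\|\mu_m\|$ has the size of the largest of $N$ independent features, whatever the orthogonal layers. Our other contributions concern the constant in the upper bound. First, we show that it lies between $2^{k-1}$ and $32k^{3/2}2^k$. Second, the lower bound holds for layers that solve the training problem of [1] to any prescribed relative accuracy. Finally, untrained random isometries remove the dependence on $k$.

Sec. 2 discusses earlier work. Sec. 3.1 defines the quantities we compare, and Sec. 3.2 treats arbitrary isometries. Sec. 3.3 builds the worst case, and Sec. 3.4 treats random isometries. Sec. 4 returns to community labeling. The longer proofs are in the Appendix.

## 2 Related Work

The IGT of [1] adapts the construction of [3] to node labeling, and its expected version is the real form of the Expected Scattering of Mallat and Waldspurger [2]. Their Theorem 2.1 is the closest result to ours. For norm-preserving layers, it states that $\sum_m\|\mu_m\|^2=\mathbb E\|X\|^2$, and that $\sum_m\|\mu_m\|=\infty$ if $X$ is unbounded. They also remark that deep coefficients describe the tail of $X$, without giving a rate or a converse. Our lower bound in Prop. 1 quantifies their argument. The upper bounds need different tools.

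Energy decay has been studied in detail for convolutional scattering [4, 5, 6, 7]. Those works concern filter banks and the frequency content of a signal. Here the layers are arbitrary matrices of fixed size, and the norms are summed without squares.

Our proofs borrow from the theory of self-contracted curves. Bounding a length by the decrease of a mean width is an idea of Manselli and Pucci [8], developed in [9]. That an absolute value does not increase mean width is a case of the classical contraction principles [11]. We need a quantitative decrease with the correct exponential order.

The planar pattern in our worst case is motivated by the involute property of extremal self-approaching curves [10]. Exponentially long self-contracted curves have been reported in unpublished work attributed to Angel, Merchán and Nazarov, and base 2 has since been announced for that problem. We know these reports only second-hand and do not use them. Our paths must satisfy a stronger condition, namely that their future lies in an orthant, and they must then be realized by an E-IGT.

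## 3 Framework

**Notations.** Vectors are rows. We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\cdot|$ for the coordinatewise absolute value. The vector $g$ is a standard Gaussian in $\mathbb R^k$, with law $\gamma$. For a compact set $K\subset\mathbb R^k$, let

$$|K|=\{|x|:x\in K\},\qquad h_K(u)=\max_{x\in K}\langle u,x\rangle,\qquad w(K)=\mathbb E\,h_K(g).$$

The Gaussian width $w$ is nonnegative and is unchanged by translations and convex hulls. By the Sudakov–Fernique inequality [12, Sec. 7.2], it does not increase under 1-Lipschitz maps.

### 3.1 Definition of the length of an E-IGT

Let $X\in\mathbb R^P$ be the feature of a node, with $\mathbb E\|X\|<\infty$. Let $W_0\in\mathbb R^{P\times k}$ and $W_m\in\mathbb R^{k\times k}$ for $m\ge1$, with $\|W_m\|\le1$ for all $m$. This includes the rank-constrained layers of [1]. We call the cascade *orthogonal* if $P=k$ and every $W_m$ is orthogonal. The E-IGT is defined by

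$$\bar U_0=X,\qquad \mu_m=\mathbb E\bar U_m,\qquad \bar U_{m+1}=|(\bar U_m-\mu_m)W_m|.$$

Thus $\bar U_m=F_m(X)$ for a 1-Lipschitz map $F_m$. For $N\ge1$, we compare

$$L_N=\sum_{m=0}^N\|\mu_m\|\qquad\text{and}\qquad M_N=\mathbb E\max_{1\le i\le N}\|X^{(i)}\|,$$

where the $X^{(i)}$ are independent copies of $X$. We use a standard description of $M_N$.

**Lemma 1.** *Let $\delta(R)=\mathbb E(\|X\|-R)_+$. Then $M_N\le\min_{R\ge0}\,(R+N\delta(R))\le1.6\,M_N$.*

*Proof.* With $G(t)=\mathbb P(\|X\|>t)$, the minimum equals $\int_0^\infty\min(1,NG)$, and $M_N=\int_0^\infty(1-(1-G)^N)$. The second integrand lies between $1-1/e$ times the first and the first. ∎

The next lemma explains why we call $L_N$ a length. For an orthogonal matrix $B$, viewed as a basis of columns, let $|z|_B=|zB|B^T$. The *fold at $c$ in the basis $B$* is the map $z\mapsto c+|z-c|_B$.

**Lemma 2.** *Given bases $B_m$, let $Z_0=X$, $c_m=\mathbb EZ_m$ and $Z_{m+1}=c_m+|Z_m-c_m|_{B_m}$. The orthogonal cascade $W_0=B_0$, $W_m=B_{m-1}^TB_m$ satisfies*

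$$(\bar U_m-\mu_m)W_m=(Z_m-c_m)B_m,\qquad \|\mu_{m+1}\|=\|c_{m+1}-c_m\|.$$

*Proof.* By induction, $\bar U_{m+1}=(Z_{m+1}-c_m)B_m$. ∎

### 3.2 Bounds for arbitrary isometries

**Proposition 1.** *For every $X$, every cascade and every $N\ge1$,*

$$L_N\le32\,k^{3/2}\,2^k\,M_N.$$

*If the cascade is orthogonal, then also $M_N\le(1+\sqrt k)\,L_N$.*

The upper bound does not depend on $P$. It is uniform in the $W_m$, so it covers learned operators.

**Corollary 1.** *For any orthogonal cascade, $\sum_m\|\mu_m\|<\infty$ if and only if $X$ is essentially bounded. Moreover, $L_N=\mathcal O(\sqrt{\log N})$ if and only if $\|X\|$ is sub-Gaussian.*

*Proof.* The sequence $M_N$ increases to the essential supremum of $\|X\|$, and it is $\mathcal O(\sqrt{\log N})$ if $\|X\|$ is sub-Gaussian. Conversely, Markov's inequality gives $\mathbb P(\|X\|\le2M_N)^N\ge1/2$. Hence $\mathbb P(\|X\|>2M_N)\le1/N$, which is a sub-Gaussian tail when $M_N=\mathcal O(\sqrt{\log N})$. ∎

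The upper bound also holds for the complex modulus of [2], with $k$ replaced by $2k$ and an extra factor $\sqrt2$ (see the Appendix). The divergence statement of [2] is therefore an equivalence at bounded width.

Prop. 1 rests on the following lemma, which bounds each coefficient by a loss of Gaussian width.

**Lemma 3.** *Let $Y$ be a centered random vector with values in a compact convex set $K\subset\mathbb R^k$. Then*

$$\big\|\mathbb E|Y|\big\|\le18\,k\,2^k\,\big(w(K)-w(|K|)\big).$$

### 3.3 Optimization procedure and the worst case

When the averaging is an expectation, the layer-wise training problem of [1, Sec. 3.4] becomes

$$\mathrm{OPT}_m=\max_{\|W\|\le1}\big\|\mathbb E|(\bar U_m-\mu_m)W|\big\|.$$

It is designed to make the energy decay quickly. We show that solving it approximately does not remove the factor $2^k$.

**Proposition 2.** *Let $k\ge2$ and $\varepsilon\in(0,1)$. There are a finitely supported $X\in\mathbb R^k$ with $\|X\|\le1$ and an orthogonal cascade such that*

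$$\sum_{m\ge0}\|\mu_m\|\ge2^{k-1}-\varepsilon,\qquad\text{and}\qquad \|\mu_{m+1}\|\ge(1-\varepsilon)\,\mathrm{OPT}_m\quad\text{for all }m\ge0.$$

Consequently, the best constant $\Lambda_k$ in the inequality $L_N\le\Lambda_kM_N$ satisfies

$$2^{k-1}\le\Lambda_k\le32\,k^{3/2}\,2^k.$$

To prove Prop. 2, we make the means $c_m$ of Lemma 2 follow a long path. Consider a polygonal path $x_0,\dots,x_K$, and let $v_i$ be the unit direction of $x_i-x_{i-1}$. We call it an *orthant path* if, for each $i\ge1$, there is an orthonormal basis in which $v_i$ and all the vectors $x_l-x_i$, $l>i$, have strictly positive coordinates.

**Lemma 4.** *For $k\ge2$ and $\varepsilon>0$, the open unit ball of $\mathbb R^k$ contains an orthant path of length greater than $2^{k-1}-\varepsilon$.*

**Lemma 5.** *Suppose that the open unit ball contains an orthant path of length $L$, and let $\varepsilon\in(0,1)$. There are a finitely supported $X$ in this ball and an orthogonal cascade such that $\sum_m\|\mu_m\|\ge L-\varepsilon$ and, for all $m\ge0$,*

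$$\|\mu_{m+1}\|\ge(1-\varepsilon)\,\mathbb E\|\bar U_m-\mu_m\|. \tag{2}$$

*Proof of Prop. 2.* Combine the two lemmas, with $\varepsilon/2$, and the bound $\mathrm{OPT}_m\le\mathbb E\|\bar U_m-\mu_m\|$. ∎

The probabilities in Lemma 5 can be taken rational. On a complete graph, the IGT is the E-IGT of the empirical distribution, so the example also occurs for the IGT of a finite graph.

### 3.4 Random isometries

Random layers serve as a baseline in the ablation study of [1]. For them, the dependence on the width disappears.

**Proposition 3.** *Let $P=k$, and let the $W_m$ be independent and uniform on the orthogonal group. There is an absolute constant $C$ such that, for every $k$, $X$ and $N\ge1$,*

$$\tfrac13M_N\le\mathbb E_W L_N\le C\,M_N.$$

## 4 Examples

### 4.1 Synthetic example

The synthetic experiment of [1] uses scalar centered Gaussian features with two different standard deviations $s_1,s_2$. By homogeneity, $\mu^c_m=s_c\mu_m$, where $(\mu_m)$ is the E-IGT of a standard Gaussian. Prop. 1 gives, for $N\ge2$ and up to absolute constants,

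$$\sum_{m\le N}|\mu_m^2-\mu_m^1|\asymp|s_2-s_1|\sqrt{\log N}.$$

The series in (1) thus diverges in this experiment, though very slowly.

### 4.2 Bounded features

If the features of both communities have norm at most 1, the series in (1) is at most $64k^{3/2}2^k$ at every order. By Prop. 2, it can exceed $2^{k-1}-\varepsilon$: take a second community with zero features. With random isometries, its expectation is at most an absolute constant.

The exponential constant appears only at very large depth. Indeed, let $\|X\|\le1$ and $e_m=\mathbb E\|\bar U_m\|^2$. The Lipschitz property of the $F_m$ gives $\|\bar U_m\|\le2$, so $e_m\le2\sqrt k\|\mu_m\|$ for $m\ge1$. Together with $e_{m+1}\le e_m-\|\mu_m\|^2$, this gives $e_m\le4k/m$. Cauchy–Schwarz on dyadic blocks then yields

$$L_N\le1+2\sqrt k\,\log_2(2N).$$

This energy argument does not prove summability, but it shows that Prop. 2 requires an order $N$ doubly exponential in $k$.

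## 5 Conclusion

At a fixed width, the tail of the features determines how the length of an orthogonal E-IGT grows with depth. The isometries affect only the constant. This constant is absolute for random layers, and it is $2^k$ up to a polynomial factor in the worst case, even among nearly optimal layers. These results concern the series (1) and make no claim about classification accuracy.

Two questions remain open. The first is to close the gap of order $k^{3/2}$ in the bounds on $\Lambda_k$. The second is whether exact maximizers of the training objective can also produce an exponential length.

## 6 Appendix

### 6.1 Proofs for arbitrary isometries

**Proof of Lemma 3.** Choose $j$ maximizing $\mathbb E|Y_j|$, and set $v=\mathbb E[Y1_{Y_j>0}]$. Since $0\in K$ and $-v=\mathbb E[Y1_{Y_j\le0}]$, both $v$ and $-v$ belong to $K$. Moreover,

$$v_j=\tfrac12\mathbb E|Y_j|\ge\frac{\|\mathbb E|Y|\|}{2\sqrt k}. \tag{3}$$

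We may assume $v_j>0$. For a compact set $D$ and $t\ge0$, let $H_t(D)=\{u:h_D(u)\le t\}$, a closed convex set. As $K$ and $|K|$ contain $0$,

$$w(K)-w(|K|)=\int_0^\infty\big(\gamma(H_t(|K|))-\gamma(H_t(K))\big)\,dt. \tag{4}$$

*Folding one coordinate.* Let $D'$ be obtained from $D$ by taking the absolute value of coordinate $i$. Fix all coordinates of $u$ except $u_i$, and suppose that the corresponding section of $H_t(D)$ is a nonempty interval with endpoints $a\le b$, possibly infinite. Set $\beta=\min(b,-a)$.

The section of $H_t(D')$ contains every real $s\le\beta$. Indeed, the section of $H_t(D)$ contains points $s_+\ge s$ and $s_-\le-s$. For $x\in D$, we have $s|x_i|\le s_+x_i$ if $x_i\ge0$, and $s|x_i|\le s_-x_i$ otherwise.

Either the original interval or its mirror image has right endpoint $\beta$. Its Gaussian measure is therefore at most $\Phi(\beta)$, where $\Phi$ is the normal distribution function. Integrating over the sections gives

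$$\gamma(H_t(D))\le\gamma(H_t(D')). \tag{5}$$

*A strict gain.* Now take $D=K$ and $i=j$. Since $h_K(u)\ge|\langle u,v\rangle|$, each section has length at most $\ell=2t/v_j$. Its measure is thus at most $\Phi(\beta)-\Phi(\beta-\ell)$. Set

$$z=\sqrt{2k\ln2},\qquad \kappa=e^{-z\ell-\ell^2/2}\le1.$$

Then $\Phi(-z)\le2^{-k-1}$. The normal density satisfies $\varphi(r-\ell)\ge\kappa\varphi(r)$ for $r\ge-z$, so

$$\Phi(\beta-\ell)\ge\kappa\big(\Phi(\beta)-2^{-k-1}\big).$$

Each section therefore has measure at most $(1-\kappa)\Phi(\beta)+\kappa2^{-k-1}$. We integrate, and then fold the other coordinates using (5):

$$\gamma(H_t(K))\le(1-\kappa)\,\gamma(H_t(|K|))+\kappa2^{-k-1}.$$

The set $H_t(|K|)$ contains the negative orthant, which has measure $2^{-k}$. Hence the integrand in (4) is at least $\kappa2^{-k-1}$. The standard lower bound $1/(z+1)$ on Mills' ratio gives

$$w(K)-w(|K|)\ge\frac{v_j}{2^{k+2}}\int_0^\infty e^{-z\ell-\ell^2/2}\,d\ell\ge\frac{v_j}{2^{k+2}(z+1)}\ge\frac{v_j}{9\sqrt k\,2^k}.$$

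We conclude with (3). ∎

**Proof of Prop. 1.** Fix $R\ge0$. Let $X'$ be the projection of $X$ onto the ball $\mathbb B$ of radius $R$ centered at $0$, so that $\mathbb E\|X-X'\|=\delta:=\delta(R)$. Define

$$G_m(x)=(F_m(x)-\mu_m)W_m,\qquad K_m=G_m(\mathbb B),\qquad b_m=\mathbb EG_m(X').$$

The map $G_m$ is 1-Lipschitz and $\mathbb EG_m(X)=0$. Hence $\|b_m\|\le\delta$, and

$$\|\mu_{m+1}\|\le\big\|\mathbb E|G_m(X')-b_m|\big\|+2\delta,\qquad w(|K_m|)\le w(|K_m-b_m|)+\sqrt k\,\delta.$$

The set $K_{m+1}$ is a 1-Lipschitz image of $|K_m|$, so $w(K_{m+1})\le w(|K_m|)$. Applying Lemma 3 to $G_m(X')-b_m$ and the convex hull of $K_m-b_m$ gives

$$\|\mu_{m+1}\|\le18k2^k\big(w(K_m)-w(K_{m+1})+\sqrt k\,\delta\big)+2\delta.$$

The set $K_0$ lies in a ball of radius $R$ in $\mathbb R^k$, so $w(K_0)\le\sqrt kR$. Summing over $m<N$ and adding $\|\mu_0\|\le R+\delta$, we get

$$L_N\le(18k^{3/2}2^k+3)(R+N\delta)\le20k^{3/2}2^k(R+N\delta).$$

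Lemma 1 gives the upper bound.

For an orthogonal cascade, $\|\bar U_{m+1}\|\ge\|\bar U_m\|-\|\mu_m\|$. Thus $\|\bar U_m\|\ge(\|X\|-L_N)_+$ for $m\le N$. Lemma 1 with $R=L_N$ gives

$$M_N\le L_N+\sum_{m=1}^N\mathbb E\|\bar U_m\|. \tag{6}$$

For $m\ge1$, the vector $\bar U_m$ is nonnegative, so $\mathbb E\|\bar U_m\|\le\|\mu_m\|_1\le\sqrt k\|\mu_m\|$. This proves the lower bound. ∎

*The complex modulus.* Identify $\mathbb C^k$ with $\mathbb R^{2k}$. The complex modulus is the real absolute value followed by a 1-Lipschitz map, so $w(K_{m+1})\le w(|K_m|)$ still holds. The norm of its expectation is at most $\sqrt2$ times that of the real absolute value. The same proof therefore applies in dimension $2k$, with an extra factor $\sqrt2$.

### 6.2 Proofs for the worst case

**Proof of Lemma 4.** We first use a variant of the definition. An *edge path* is a polygonal path with bases $B_i$ such that $v_i$ is the first vector of $B_i$, and each $x_l-x_i$, $l>i$, has nonnegative coordinates in $B_i$.

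*Step 1: a planar pattern.* Fix $r\ge2$. For $1\le j<r$, let

$$\theta_j=\frac{j\pi}{2r},\qquad u_j^\pm=(\cos\theta_j,\pm\sin\theta_j).$$

From the origin, take the rising steps $\sin\theta_j\,u_j^+$ for $j=r-1,\dots,1$. Then take the falling steps $\sin\theta_j\,u_j^-$ for $j=r-1,\dots,1$, and repeat periodically. This path moves to the right, stays in the upper half-plane, and returns to the axis after each period. The ratio of its length to its horizontal advance is

$$\beta_r=\frac{\sum_j\sin\theta_j}{\sum_j\sin\theta_j\cos\theta_j},$$

which tends to 2 as $r\to\infty$.

Attach to a step of direction $u_j^\pm$ the orthonormal basis $(u_j^\pm,u_{r-j}^\mp)$. We claim that all later vertices have nonnegative coordinates relative to the end of this step. By symmetry, it suffices to treat the rising step $j$.

Along $u_{r-j}^-=(\sin\theta_j,-\cos\theta_j)$, the remaining rising steps have positive components. Every vertex after the summit lies to its right and no higher. This settles the second coordinate.

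Along $u_j^+$, the remaining rising steps gain

$$\sum_{i=1}^{j-1}\sin\theta_i\cos\theta_{j-i}.$$

The falling step of index $r-i$ contributes $-\cos\theta_i\sin(\theta_j-\theta_i)$, which is negative only for $i<j$. The total loss during the fall is therefore

$$\sum_{i=1}^{j-1}\cos\theta_i\sin\theta_{j-i}.$$

The two sums are equal, by exchanging $i$ and $j-i$. The next rise only increases this coordinate. Every later vertex is a translate to the right of a vertex between these two summits, so the claim follows.

*Step 2: one more dimension nearly doubles the length.* Take an edge path in $\mathbb R^d$ and fix $\eta\in(0,1)$. Replace the first fraction $1-\eta$ of its $i$-th segment by $T$ rescaled periods of the pattern, drawn in the directions $(v_i,e_{d+1})$. Keep the rest of that segment straight. All heights are nonnegative and are $\mathcal O(1/T)$ as $T\to\infty$.

For a straight piece, the basis $(B_i,e_{d+1})$ satisfies the definition. For a step of the pattern, complete its planar basis with the last $d-1$ vectors of $B_i$. Step 1 handles the later vertices of the same pattern.

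Any other later vertex projects to a point of the old path at or after $x_i$. Relative to the end of the step, its coordinates along the last $d-1$ vectors of $B_i$ are thus nonnegative. Its component along $v_i$ is at least $\eta\|x_i-x_{i-1}\|$, and its component along $e_{d+1}$ is $\mathcal O(1/T)$. Both planar basis vectors have a positive component along $v_i$, so both planar coordinates are positive for large $T$.

We obtain an edge path in $\mathbb R^{d+1}$, arbitrarily close to the old one and at least $(1-\eta)\beta_r$ times as long. Starting from a segment in $(-1,1)$ and repeating, we obtain an edge path of length greater than $2^{k-1}-\varepsilon$ in the open unit ball of $\mathbb R^{k-1}$.

*Step 3: strict positivity.* Lift each $x_i$ to $(x_i,i\eta')\in\mathbb R^k$, with $\eta'>0$ small. This does not decrease the length. In the basis $(B_i,e_k)$, each vector $z$ in the definition of an orthant path has $z_j\ge0$ for $j<k$, and $z_k>0$.

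Consider the skew-symmetric map $\Omega z=(z_k,\dots,z_k,-\sum_{j<k}z_j)$. For small $t>0$, the vector $e^{t\Omega}z=z+t\Omega z+\mathcal O(t^2)$ has strictly positive coordinates. There are finitely many such $z$, so a small rotation of each basis gives an orthant path. ∎

**Proof of Lemma 5.** Fix $\eta\in(0,1/10)$. In this proof, $B_i$ denotes the basis attached to the $i$-th segment.

*Step 1: rounding the corners.* Both $v_i$ and $v_{i+1}$ are positive in $B_i$. At each inner vertex $x_i$, insert finitely many short segments whose directions interpolate between these two vectors. Give them the basis $B_i$, and translate the rest of the path accordingly. Also append a short segment with the final direction and basis.

If the new segments are short enough, strict positivity persists and the path stays in the ball. After renumbering, we may assume that $x_0,\dots,x_{K-1}$ has length at least $L$. We may also assume that, for $1\le i<K$, in the coordinates of $B_i$,

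$$\lambda_{i,j}:=\ln(v_{i,j}/v_{i+1,j})\in[-\eta,\eta]\qquad(1\le j\le k).$$

*Step 2: unfolding.* We use atoms $0,\dots,K$, with masses $p_l=\alpha^l$ for $l\ge1$ and $p_0=1-\sum_{l\ge1}p_l$. All asymptotic notation refers to $\alpha\to0$, with the path and $\eta$ fixed.

A configuration has *type $i$* if atoms $0,\dots,i$ share a position $x_i+o(1)$, and each atom $l>i$ is at a position $a_l=x_l+o(1)$. Start with the configuration of type $K-1$ without errors. Given a configuration of type $i\ge1$, we construct one of type $i-1$ which is mapped exactly onto it by successive folds at the mean, all in the basis $B_i$.

Work in the coordinates of $B_i$. Let $y(0)$ be the common position of atoms $0,\dots,i$, and let $y(0)+d(0)$ be the mean. Then

$$d(0)=\alpha^{i+1}\big(x_{i+1}-x_i+o(1)\big).$$

For small $\alpha$, this vector and all the $a_l-y(0)$, $l>i$, are positive. Set

$$s=\sum_{l>i}p_l,\qquad \omega=\ln\frac{1-2s}{1-2s-2p_i}\sim2\alpha^i,\qquad t_j=\Big\lfloor\frac{\eta-\lambda_{i,j}}{\omega}\Big\rfloor.$$

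For $t\ge1$, define

$$d_j(t)=\frac{d_j(t-1)}{1-2s-2p_i1_{t>t_j}},\qquad y(t)=y(t-1)-2d(t).$$

In configuration number $t$, atoms $0,\dots,i-1$ are at $y(t)$. The $j$-th coordinate of atom $i$ is $y_j(\min(t,t_j))$, and each atom $l>i$ stays at $a_l$.

The mean of this configuration is $y(t)+d(t)$. Indeed, from $t-1$ to $t$, the $j$-th coordinate of the mean minus $y$ increases by

$$2d_j(t)\,(s+p_i1_{t>t_j})=d_j(t)-d_j(t-1).$$

The fold at this mean sends a coordinate equal to $y_j(t)$ to $y_j(t-1)$. Every other $j$-th coordinate is at least $y_j(t-1)$, so it is fixed. Configuration $t$ is thus mapped exactly to configuration $t-1$.

Solving the recursion gives

$$d_j(t)=d_j(0)\,(1-2s-2p_i)^{-t}\,e^{-\omega\min(t,t_j)}. \tag{7}$$

During the first $\max_jt_j=\mathcal O(\alpha^{-i})$ steps, we have $d(t)=\mathcal O(\alpha^{i+1})$, so $y$ moves by $\mathcal O(\alpha)$. Atom $i$ then stays at $x_i+o(1)$. From that time on, (7) shows that $d(t)$ has the constant direction $v_i+o(1)$.

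The steps $2d(t)$ grow with $t$, and they are $\mathcal O(\alpha)$ as long as $y(t-1)$ stays bounded. Stop at the first $t$ with $\|y(t)-y(0)\|\ge\|x_i-x_{i-1}\|$. Then $y(t)=x_{i-1}+o(1)$, and the configuration has type $i-1$.

Let $X$ be the configuration of type $0$ obtained at the end. It lies in the unit ball for small $\alpha$. Run the folds forward, and use arbitrary bases once type $K-1$ is reached. The means pass within $o(1)$ of $x_0,\dots,x_{K-1}$, in this order. By Lemma 2, $\sum_m\|\mu_m\|\ge L-o(1)$.

*Step 3: near optimality.* Once type $K-1$ is reached, the distribution has at most two atoms. Its centered absolute value then lies on a ray, so (2) holds with constant 1.

Otherwise, let $Z$ be one of the configurations of Step 2. Write $y=y(t)$ and $d=d(t)$, and let $z_l$ be the position of atom $l$. Then

$$d=\sum_{l\ge i}f_l,\qquad f_l=p_l(z_l-y),$$

and each $f_l$ is nonnegative. Hence $\|d\|\ge\|f_{i+1}\|$. The latter norm is at least a fixed multiple of $\alpha^{i+1}$, so $\sum_{l>i+1}\|f_l\|=o(\|d\|)$.

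By (7), the ratios $d_j(t)/v_{i+1,j}$ are within a factor $e^{3\eta}$ of each other, for every $t$. Each $d(t)$ therefore lies in the convex cone of vectors making an angle at most $4\eta$ with $v_{i+1}$. This cone also contains $a_{i+1}-y(0)$, and hence

$$f_{i+1}=p_{i+1}\Big(a_{i+1}-y(0)+2\sum_{t'=1}^td(t')\Big).$$

The angle between $d$ and $f_{i+1}$ is thus at most $8\eta$, which gives

$$\|d-f_{i+1}\|\le\|d\|-\|f_{i+1}\|+8\eta\|d\|.$$

For small $\alpha$, it follows that $\sum_l\|f_l\|\le(1+9\eta)\|d\|$, and so

$$\mathbb E\|Z-\mathbb EZ\|\le\mathbb E\|Z-y\|+\|d\|\le(2+9\eta)\|d\|.$$

On the other hand, the centered vector $Z-\mathbb EZ$ equals $-d$ with probability at least $p_0$. Hence $\mathbb E|Z-\mathbb EZ|\ge2p_0d$ coordinatewise. By Lemma 2, (2) holds with constant $2p_0/(2+9\eta)$. It remains to choose $\eta$ small, and then $\alpha$ as the reciprocal of a large integer. ∎

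### 6.3 Proof for random isometries

We use concentration on the rotation group [13, Ch. 5] in the following form. There is an absolute constant $C_0$ such that, for $k\ge3$, every $f:SO(k)\to\mathbb R$ which is 2-Lipschitz for the Frobenius norm satisfies

$$\mathbb E_W\,e^{\lambda(f-\mathbb E_Wf)}\le e^{C_0\lambda^2/k}\qquad(\lambda\in\mathbb R). \tag{8}$$

By Hoeffding's lemma, we may assume that (8) also holds for $k\le2$ when $f$ takes values in $[0,1]$.

**Proof of Prop. 3.** Below, $\mathbb E$ integrates over $X$ only.

*Lower bound.* For a unit vector $u$, we have $\mathbb E_W\|uW\|_1\ge\sqrt{2k/\pi}$. Conditioning on the earlier layers gives, for $m\ge1$,

$$\mathbb E_W\|\mu_m\|\ge k^{-1/2}\,\mathbb E_W\|\mu_m\|_1\ge\sqrt{2/\pi}\;\mathbb E_W\mathbb E\|\bar U_m\|.$$

By (6), $M_N\le(1+\sqrt{\pi/2})\,\mathbb E_WL_N\le3\,\mathbb E_WL_N$.

*Upper bound, Step 1: a nearly decreasing quantity.* Define $R,\mathbb B,X',\delta$ as in the proof of Prop. 1. For $x\in\mathbb B$, set

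$$y_m(x)=F_m(x)-\mu_m,\qquad r_m(x)=\|y_m(x)\|,$$

$$\rho_m=\mathbb E\,r_m(X'),\qquad \sigma_m^2=\mathbb E\,r_m(X')^2,\qquad q_m(x)=\sqrt{r_m(x)^2+\sigma_m^2}.$$

These quantities depend only on $W_0,\dots,W_{m-1}$. Also set

$$\nu_m=\mathbb E|y_m(X')W_m|,\qquad \xi_m(x)=\frac{\langle|y_m(x)W_m|,\nu_m\rangle}{r_m(x)\rho_m}\in[0,1],$$

with $\xi_m(x)=1$ if the denominator vanishes. Since $\|\mu_{m+1}-\nu_m\|\le\delta$ and $\|\nu_m\|\le\rho_m$,

$$L_N\le R+(N+1)\delta+\sum_{m<N}\rho_m. \tag{9}$$

If we centered the next layer at $\nu_m$, then $\sigma_m^2$ would decrease by $\|\nu_m\|^2$, and $q_m(x)^2$ would decrease by exactly $2r_m(x)\rho_m\xi_m(x)$. The actual center differs from $\nu_m$ by at most $\delta$. Therefore

$$\sigma_{m+1}\le\sigma_m+\delta,\qquad q_{m+1}(x)\le q_m(x)-\frac{r_m(x)}{q_m(x)}\,\rho_m\xi_m(x)+2\delta, \tag{10}$$

where $0/0$ is read as $0$.

*Step 2: one random layer.* For unit vectors $u,u'$ with inner product $a$,

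$$\mathbb E_W\langle|uW|,|u'W|\rangle=\mathbb E_g|\langle g,u\rangle\langle g,u'\rangle|=\frac2\pi\big(\sqrt{1-a^2}+a\arcsin a\big)\ge\frac2\pi.$$

Given the earlier layers, $\xi_m(x)$ thus has mean at least $2/\pi>5/8$. It is 2-Lipschitz in $W_m$. It is also unchanged when a column of $W_m$ changes sign, so it has the same law on $O(k)$ as on $SO(k)$. With $c=1/(8C_0)$, inequality (8) gives

$$\mathbb E_{W_m}\,e^{\lambda(1/2-\xi_m(x))}\le1\qquad(0\le\lambda\le ck). \tag{11}$$

*Step 3: one block of layers.* Let $Q_m=\max_{x\in\mathbb B}q_m(x)$. We split the layers into consecutive blocks. A block starting at $s$, with $Q=Q_s$, ends at the first $T>s$ such that

$$Q_T\le0.9\,Q,\qquad\text{or}\qquad(T-s)\delta>Q/100,\qquad\text{or}\qquad T=N.$$

We claim that, conditionally on the layers before $s$,

$$\mathbb E_W\sum_{m=s}^{T-1}\rho_m\le C_1Q,\qquad C_1=12+\frac{2\ln9}{c}. \tag{12}$$

If $Q=0$, then $T=s+1$ and $\rho_s=0$, so assume $Q>0$. The set $y_s(\mathbb B)$ lies in a ball of radius $Q$. Choose $\mathcal N\subset\mathbb B$, with at most $9^k$ points, such that $y_s(\mathcal N)$ is a $Q/4$-net of this set.

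By the definition of $T$, we have $(T-1-s)\delta\le Q/100$, and some $x$ has $q_{T-1}(x)>0.9Q$. Moreover, $\sigma_s\le Q/\sqrt2$. For $s\le m<T$, inequality (10) then gives

$$q_m(x)\ge0.88\,Q,\qquad \rho_m\le\sigma_m\le0.72\,Q,\qquad Q_m\le1.02\,Q.$$

In particular, $r_m(x)\ge Q/2$. The vector $y_m(\cdot)$ is a 1-Lipschitz function of $y_s(\cdot)$. Hence some $x'\in\mathcal N$ satisfies $r_m(x')\ge Q/4$, and so $r_m(x')/q_m(x')\ge1/5$, for all $s\le m<T$. Summing (10) over $s\le m\le T-2$, and bounding the last term by $\rho_{T-1}$, we obtain

$$\sum_{m=s}^{T-1}\rho_m\xi_m(x')\le5.1\,Q+0.72\,Q\le6\,Q. \tag{13}$$

For each fixed $x''\in\mathcal N$, inequality (11) and optional stopping give

$$\mathbb E_W\exp\Big(\frac{ck}{Q}\sum_{m=s}^{T-1}\rho_m\big(\tfrac12-\xi_m(x'')\big)\Big)\le1.$$

Summing over $\mathcal N$ and using (13), we get

$$\mathbb E_W\exp\Big(\frac{ck}{Q}\Big(\frac12\sum_{m=s}^{T-1}\rho_m-6Q\Big)\Big)\le9^k.$$

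Jensen's inequality proves (12).

*Step 4: summing the blocks.* By (10), $Q_T\le Q_s+2(T-s)\delta$. Every block except possibly the last therefore satisfies

$$Q_s\le10\,(Q_s-Q_T)+120\,(T-s)\delta,$$

and the last one satisfies $Q_s\le Q_0+2N\delta$. The sum of $Q_s$ over all blocks is thus at most $11Q_0+122N\delta$, where $Q_0\le\sqrt2\,(2R+\delta)$.

By (9) and (12), $\mathbb E_WL_N$ is at most an absolute constant times $R+N\delta(R)$. Lemma 1 concludes the proof. ∎
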